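# On the complexity of converting between the random unitary ensembles of the tenfold way

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical compact groups and symmetric spaces supply ten standard ensembles of random unitaries, including Dyson's three circular ensembles. We determine which of them can be simulated given black-box access to which others. The ten ensembles fall into exactly five equivalence classes, ordered as the subgroups of $\mathbb Z_2\times\mathbb Z_2$. When a simulation exists, sixteen queries suffice; otherwise no polynomial number does. The negative half follows from a general decoupling theorem, which implies that there is no analogue of the Feistel network for random unitaries: forward queries to a Haar random unitary are useless for undoing any channel built from such queries. The positive half combines Cartan decompositions with spectral rigidity. Under a standard assumption it yields pseudorandom unitaries of logarithmic depth in all ten classes, including the orthogonal and symplectic groups.

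## 1. Introduction

A chaotic quantum evolution is commonly modelled by a random unitary, drawn from an ensemble that reflects the symmetries of the system. Time reversal alone leads to Dyson's three circular ensembles [2]. Adding particle-hole and chiral symmetries gives the ten classes of Altland and Zirnbauer [3], namely three families of compact groups and seven of compact symmetric spaces.

These ensembles have recently been studied from a computational point of view [1, 4–6]. In particular, West [1] showed that the Born distributions of the classes AI, AII and DIII are hard to learn from statistical queries, and observed that this conclusion barely depends on the class. Yet the finite-depth versions in that work come from separate constructions for each parent group, with very different depths. This leaves open whether the ensembles really differ as sources of quantum randomness. We therefore ask:

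> *Given black-box access to samples from one of the ten ensembles, which of the others can one simulate?*

The simulator may use polynomially many independent samples and a random classical key, and its output must fool every observer making polynomially many queries. The answer depends on one simple invariant. The operations $V\mapsto V,V^{\mathsf T},V^*,V^\dagger$ form a group $\Lambda=\{1,\mathsf T,*,\dagger\}\cong\mathbb Z_2\times\mathbb Z_2$. On each ensemble $\mathcal E$, a subgroup $\Gamma_{\mathcal E}\subseteq\Lambda$ acts merely by a fixed change of basis:

| $\Gamma_{\mathcal E}$ | $\{1\}$ | $\{1,\mathsf T\}$ | $\{1,*\}$ | $\{1,\dagger\}$ | $\Lambda$ |
|---|---|---|---|---|---|
| $\mathcal E$ | A | AI, AII | D, C | AIII | BDI, DIII, CI, CII |

**Theorem 1** (Informal). *The ensemble $\mathcal E$ can simulate the ensemble $\mathcal F$ if and only if $\Gamma_{\mathcal F}\subseteq\Gamma_{\mathcal E}$.*

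Thus the circular orthogonal and symplectic ensembles are equivalent, both are strictly stronger than the circular unitary ensemble, and DIII is strictly stronger again. A Haar random orthogonal matrix can simulate a Haar random unitary. Our proof shows that the converse fails even if the inverse of the unitary is supplied.

It is known that an unknown unitary cannot be efficiently inverted, transposed or conjugated [7–9], and that these forms of access [13] can change the complexity of a task [10, 11]. Such results do not imply the negative half of Theorem 1, because a simulator need not reproduce its own oracle. The classical case shows that the distinction matters. A random permutation is hard to invert, but a Feistel network uses a few forward calls to it to build a *new* random-looking permutation together with its inverse [12].

Our main technical result, Theorem 2, rules out every construction of this kind for Haar random unitaries. If two channels on the same system are built from forward queries, then the second undoes the first essentially no better than it would with an independent oracle. This holds at every level of fidelity, with arbitrary ancillas and discarded registers, and there are analogous statements for transposition and conjugation. The closest technique we know is that of Odake, Yoshida and Murao [8], who differentiate a circuit with respect to its oracle to bound the cost of exactly implementing a prescribed transformation.

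The positive half has consequences for pseudorandom unitaries (PRUs) [15, 16]. Schuster, Ma, Lombardi, Brandão and Huang [17] constructed PRUs of logarithmic depth secure against all four query types. Real matrices cannot be PRUs [18], and work on real constructions has compared them with Haar random unitaries on restricted inputs [19, 20]. Designs over the orthogonal and symplectic groups are known in linear depth [6, 21]. We obtain logarithmic-depth families in all ten classes that are secure against arbitrary adaptive polynomial-time observers. We also find that the five equivalence classes correspond exactly to the five notions of PRU security given by the subgroups of $\Lambda$.

Section 2 fixes the definitions and states Theorem 1 formally. Section 3 constructs the simulations. Section 4 proves the decoupling theorem and completes the proof of Theorem 1. Section 5 treats shallow circuits, and Section 6 discusses the scope of the results.

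## 2. Preliminaries

### 2.1 The ten ensembles

Let $d=2^n$ with $n\ge3$, and write $X_i,Y_i,Z_i$ for the Pauli operators on qubit $i$. Put $J=iY_1$ and $\mathrm{Sp}(d)=\{g\in\mathrm U(d):g^*=JgJ^\dagger\}$.

A sample from class A, D or C is a Haar random element of the group $G$ below. A sample from any other class is $V=\sigma(g)^{-1}g$, with $g$ Haar random in $G$. For the chiral classes AIII, BDI and CII we take blocks of equal size. The last two columns are explained in Section 2.3.

| Class | $G$ | $\sigma(g)$ | $r$ | $\beta$ or $(\beta,a,b)$ |
|---|---|---|---|---|
| A | $\mathrm U(d)$ | | $d$ | $2$ |
| AI | $\mathrm U(d)$ | $g^*$ | $d$ | $1$ |
| AII | $\mathrm U(d)$ | $Jg^*J^\dagger$ | $d/2$ | $4$ |
| AIII | $\mathrm U(d)$ | $Z_1gZ_1$ | $d/2$ | $(2,1,1)$ |
| D | $\mathrm{SO}(d)$ | | $d/2$ | $(2,0,0)$ |
| BDI | $\mathrm{SO}(d)$ | $Z_1gZ_1$ | $d/2$ | $(1,0,0)$ |
| DIII | $\mathrm{SO}(d)$ | $JgJ^\dagger$ | $d/4$ | $(4,1,1)$ |
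| C | $\mathrm{Sp}(d)$ | | $d/2$ | $(2,2,2)$ |
| CI | $\mathrm{Sp}(d)$ | $Z_1gZ_1$ | $d/2$ | $(1,1,1)$ |
| CII | $\mathrm{Sp}(d)$ | $Z_2gZ_2$ | $d/4$ | $(4,3,3)$ |

The identity $\sigma(V)=V^\dagger$ and the definition of $G$ show that for each $\gamma\in\Gamma_{\mathcal E}$ there is a fixed Pauli operator $S_\gamma$ with
$$V^\gamma=S_\gamma VS_\gamma^\dagger\qquad\text{for every }V\text{ in the support of }\mathcal E.\tag{1}$$

### 2.2 Simulation

We say that $\mathcal E$ *simulates* $\mathcal F$ if for each $N$ there is a circuit implementing a channel on $N$ qubits with the following properties.

- It depends on a random key of $\mathrm{poly}(N)$ bits and makes $\mathrm{poly}(N)$ queries to independent $n$-qubit samples from $\mathcal E$, where $n=\omega(\log N)$.
- It may use arbitrary gates and fresh ancillas and may discard registers, but it keeps no state between calls.
- With the key and samples drawn once and then fixed, every algorithm making $\mathrm{poly}(N)$ calls has advantage $N^{-\omega(1)}$ in distinguishing it from a sample of $\mathcal F$.

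As is usual in Haar random oracle models [14], only the observer's number of queries is restricted. The condition on $n$ excludes oracles small enough to be learnt by tomography.

**Theorem 1** (Formal). *Let $\mathcal E$ and $\mathcal F$ be any two of the ten ensembles.*

*(i) If $\Gamma_{\mathcal F}\subseteq\Gamma_{\mathcal E}$, then $\mathcal E$ simulates $\mathcal F$ without a key or ancillas. The circuit makes at most 16 uncontrolled forward queries to at most 8 samples on $N$ or $N-1$ qubits, and has $O(N)$ further two-qubit gates of total depth $O(\log N)$. It implements a unitary in the support of $\mathcal F$, and a $t$-query observer has advantage $O(t\,2^{-N/3})$.*

*(ii) If $\Gamma_{\mathcal F}\not\subseteq\Gamma_{\mathcal E}$, then $\mathcal E$ does not simulate $\mathcal F$, even with controlled queries.*

For random unitaries of dimension $\Theta(d)$, write $g\approx g'$ if every algorithm making $t$ controlled queries, of any of the four types, distinguishes them with advantage $O(td^{-1/3})$. A coupling with $\mathbb E\|g-g'\|_\infty=O(d^{-1/3})$ suffices. By a hybrid argument, the relation is preserved when independent copies are substituted into a unitary circuit making $O(1)$ queries.

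We note that the Haar measures on $\mathrm O(d)$ and $\mathrm{SO}(d)$ satisfy this relation. Indeed, the second component of $\mathrm O(d)$ is sampled as $g(1-2vv^{\mathsf T})$, with $g\in\mathrm{SO}(d)$ and $v$ an independent uniform real unit vector. In the hybrid argument of Ref. [27], the reflection changes the state by $O(d^{-1/2})$ per query on average.

### 2.3 Spectra and Cartan decompositions

We need two laws for $r$ angles. The *circular law* on the circle and the *Jacobi law* on $(0,\pi)$ have densities proportional to
$$\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta,\qquad\prod_{i<j}|\cos\theta_i-\cos\theta_j|^\beta\prod_i\sin^a\frac{\theta_i}2\cos^b\frac{\theta_i}2 .$$
The next two facts are standard cases of the Weyl integration formula for groups and symmetric spaces [22–24].

**Fact 1.** In classes A, AI and AII the eigenvalues of a sample are $e^{i\theta_j}$, with $\theta$ following the circular law. In the other classes they are $e^{\pm i\theta_j}$, with $\theta$ following the Jacobi law. The parameters are those in the table. Each eigenvalue is double in classes AII, DIII and CII, and simple otherwise.

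Write $\Theta=\mathrm{diag}(\theta)$ and $\widehat U=U\oplus U^*$. Let $w=e^{i\pi X_1/4}$, so that $w\widehat Uw^\dagger=1\otimes\mathrm{Re}\,U+iY\otimes\mathrm{Im}\,U$ is real.

**Fact 2.** In each row below, a Haar random element of $G$ is distributed as $h\,A(\theta)\,h'$, where $h,h'$ are Haar random in $K$ and $h,h',\theta$ are independent.

| | $G$ | $K$ | $A(\theta)$ | Law of $\theta$ |
|---|---|---|---|---|
| (a) | $\mathrm U(d)$ | $\mathrm O(d)$ | $e^{i\Theta/2}$ | circular, $\beta=1$ |
| (b) | $\mathrm U(d)$ | $\mathrm{Sp}(d)$ | $1_2\otimes e^{i\Theta/2}$ | circular, $\beta=4$ |
| (c) | $\mathrm{Sp}(2d)$ | $\{\widehat U:U\in\mathrm U(d)\}$ | $e^{iY\otimes\Theta/2}$ | Jacobi, $(1,1,1)$ |
| (d) | $\mathrm{SO}(2d)$ | $\{w\widehat Uw^\dagger:U\in\mathrm U(d)\}$ | $e^{iX\otimes Y\otimes\Theta/2}$ | Jacobi, $(4,1,1)$ |

Let $\theta^0$ denote the equally spaced angles: $\theta^0_j=2\pi(j-1)/r$ in the circular case and $\theta^0_j=\pi(j-\frac12)/r$ in the Jacobi case.

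**Lemma 1.** *Under each of these laws, the angles can be labelled (and, in the circular case, chosen modulo $2\pi$) so that $\mathbb E\max_j|\theta_j-\theta_j^0|=O(r^{-1/3})$.*

Spectral rigidity is classical, and sharper bounds are known for the groups [24]. Appendix A gives a short proof covering all our cases.

### 2.4 Differentiating a circuit

Let $|\Omega\rangle=d^{-1/2}\sum_x|xx\rangle$ and $\Omega=|\Omega\rangle\langle\Omega|$. For $P$ uniform over the $d^2$ Hermitian Pauli operators,
$$\mathbb E_P\,P\otimes P=\frac{\mathrm{SWAP}}d,\qquad\mathbb E_P\,P\otimes P^{\mathsf T}=\Omega,\qquad\mathbb E_P\,(P\otimes1)C(P\otimes1)=1\otimes\frac{\mathrm{tr}_1C}d.\tag{2}$$

Let $\Gamma\subseteq\Lambda$ be a subgroup and $\mathbf U=(U_1,\dots,U_m)\in\mathrm U(d)^m$. A *$\Gamma$-circuit* consists of arbitrary fixed gates and controlled queries to the $U_i^\tau$ with $\tau\in\Gamma$. We call $\tau$ the *type* of the query. We purify all circuits, and let $q$ denote the register on which the queries act.

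Define $\partial_PF(U)=\frac{\mathrm d}{\mathrm ds}F(e^{isP}U)\big|_{s=0}$. Then
$$\partial_PU=iPU,\quad\partial_PU^\dagger=-iU^\dagger P,\quad\partial_PU^*=-iP^{\mathsf T}U^*,\quad\partial_PU^{\mathsf T}=iU^{\mathsf T}P^{\mathsf T}.\tag{3}$$
The derivative of a circuit is therefore a sum over its queries to $U$. Each term has one *insertion* next to that query. The insertion is $\pm i\Pi\otimes P$ for the *even* types $1,\dagger$, and $\pm i\Pi\otimes P^{\mathsf T}$ for the *odd* types $*,\mathsf T$. Here $\Pi$ projects the control qubit onto $|1\rangle$.

Finally, let $\Delta=-\sum_i\mathbb E_P\,\partial_{i,P}^2$, where $\partial_{i,P}$ acts on $U_i$. This is a bi-invariant Laplacian, so it commutes with every $\partial_{i,P}$, and
$$(e^{-s\Delta}F)(\mathbf U)=\mathbb E_{\mathbf W}F(\mathbf W\mathbf U)$$
with $\mathbf W$ drawn from the heat kernel. On one factor, its eigenvalue at the highest weight $\lambda\in\mathbb Z^d$ is the Casimir value
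$$\frac1d\Big(\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\Big).$$
This is at least $1$ for $\lambda\neq0$. If $\lambda$ is constant the first sum is at least $d$, and otherwise the two sums are at least $1$ and $d-1$. Hence $\Delta$ has spectral gap at least $1$.

## 3. Converting between the ensembles

The idea of this section is to replace the random angles of Section 2.3 by $\theta^0$. Related replacements of a random spectrum, hidden by a random eigenbasis, appear in Refs. [25, 26].

### 3.1 From a symmetric space to its parent group

**Lemma 2.** *Let $V_1,V_2$ be independent samples from one of the seven symmetric spaces, and let $g$ be Haar random in $G$. Then $V_1V_2\approx g$.*

*Proof.* Write $V_i=\sigma(g_i)^{-1}g_i$ and put $h=g_1\sigma(g_2)^{-1}$, which is Haar random and independent of $g_2$. Then
$$V_1V_2=g_2^{-1}\,\big(\sigma(h)^{-1}h\big)\,g_2.\tag{4}$$
So $V_1V_2$ is a Haar random conjugate of a single sample.

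Fix $g_0\in G$ with equally spaced eigenvalues. By Fact 1 and Lemma 1, both $\sigma(h)^{-1}h$ and $g$ are conjugate in $G$ to elements at expected distance $O(d^{-1/3})$ from $g_0$. Here we use that the spectrum determines the conjugacy class in $\mathrm U(d)$ and $\mathrm{Sp}(d)$. In $\mathrm{SO}(d)$ it does so up to the sign of one rotation angle, which we take to be the smallest.

Both $V_1V_2$ and $g$ can therefore be coupled, at expected distance $O(d^{-1/3})$, to a Haar random conjugate of $g_0$. ∎

### 3.2 From one group to another

**Lemma 3.** *In each row of Fact 2, $h\,A(\theta^0)\,h'\approx g$ for Haar random $g\in G$. In row (a) one may draw $h,h'$ from $\mathrm{SO}(d)$. The gates $A(\theta^0)$, and in rows (a) and (b) also $\widehat{A(\theta^0)}$, have ancilla-free circuits of size $O(n)$ and depth $O(\log n)$.*

*Proof.* Relabelling the angles, or shifting one by $2\pi$ in rows (a) and (b), only multiplies $A(\theta)$ by elements of $K$. The first claim thus follows from Lemma 1, and the second from Section 2.2.

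Since $\theta_j^0$ is an affine function of the binary digits of $j-1$, the matrix $\mathrm{diag}(\theta^0)$ is a linear combination of the identity and single-qubit $Z$ operators. In rows (a) and (b), $A(\theta^0)$ is consequently a product of single-qubit gates. Each remaining gate has the form $\exp\big(iZ_0(c+\sum_bc_bZ_b)\big)$ up to a change of basis on two qubits. Conjugation by a fan-out from qubit $0$ turns this into single-qubit gates. The fan-out is itself one CNOT conjugated by a binary tree of CNOTs. ∎

### 3.3 Assembling the simulations

A *$\Gamma$-kit* for a unitary $U$ consists of circuits for $U^\gamma$ with $\gamma\in\Gamma$, for $\widehat U$ if $*\in\Gamma$, and for $\widehat U^\dagger$ if $\Gamma=\Lambda$.

**Lemma 4.** *Let $\mathcal E$ be one of the ten ensembles.*

*(i) At most four samples from $\mathcal E$ give a $\Gamma_{\mathcal E}$-kit for a unitary $U\approx\mathrm{Haar}$. Each circuit of the kit makes at most four uncontrolled forward queries.*

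*(ii) At most four calls to $\Gamma_{\mathcal E}$-kits for two independent Haar random unitaries implement a unitary $V\approx\mathcal E$. For any values of the two unitaries, $V$ lies in the support of $\mathcal E$.*

*Proof.* (i) In class A there is nothing to do. In classes AI, AII and AIII take $U=V_1V_2$ and apply Lemma 2.

In classes D and C take $U=hA(\theta^0)h'$ from row (a) or (b), with $h,h'$ samples. In the other four classes do the same, with each of $h,h'$ a product of two samples. By Lemmas 2 and 3, $U\approx\mathrm{Haar}$.

In all cases Eq. (1) supplies $U^\gamma$ for $\gamma\in\Gamma_{\mathcal E}$. If $h,h'$ are real, then
$$\widehat U=(1\otimes h)\,\widehat{A(\theta^0)}\,(1\otimes h').$$
If they are symplectic, then $U^*=J\,hA(\theta^0)^*h'\,J^\dagger$, so the same circuit conjugated by $1\oplus J$ gives $\widehat U$. When $\Gamma_{\mathcal E}=\Lambda$, Eq. (1) lets us invert these circuits.

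(ii) For A, AI, AII and AIII, output $U$ or $\sigma(U)^{-1}U$. Otherwise build $g$ from row (c) or (d) of Lemma 3, using two calls. Output $g$ in classes C and D. In the other four classes output $\sigma(g)^{-1}g$, noting that $\sigma(g)^{-1}$ is a Pauli conjugate of $g^\dagger$. ∎

If $\Gamma_{\mathcal F}\subseteq\Gamma_{\mathcal E}$, then a $\Gamma_{\mathcal E}$-kit contains a $\Gamma_{\mathcal F}$-kit. Composing Lemma 4(i) for $\mathcal E$ with Lemma 4(ii) for $\mathcal F$ proves Theorem 1(i).

## 4. Proof of Theorem 1

It remains to prove part (ii). For $D\times D$ matrices put $\langle A,B\rangle=\mathrm{tr}(A^\dagger B)/D$. Given channels $\mathcal C,\mathcal D$ on $\mathbb C^D$ with Kraus operators $K_a,L_b$, define
$$F_\gamma(\mathcal C,\mathcal D)=\sum_{a,b}|\langle K_a,L_b^\gamma\rangle|^2 .$$
This equals $\mathrm{tr}(\rho\rho')$, where $\rho$ is the Choi state of $\mathcal C$ and $\rho'$ is the density matrix formed in the same way from the $L_b^\gamma$.

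Each of the three nontrivial cases is measured by an experiment using each channel once:

- $F_\dagger$ is the entanglement fidelity of $\mathcal D\circ\mathcal C$.
- $F_*$ is the probability that the maximally entangled state survives $\mathcal C\otimes\mathcal D$.
- $F_{\mathsf T}$ is the bias of a swap test between the two Choi states, after exchanging the halves of one of them.

**Theorem 2** (Decoupling). *Let $\Gamma\subset\Lambda$ be a subgroup and $\gamma\notin\Gamma$. Let $\mathcal C_{\mathbf U},\mathcal D_{\mathbf U}$ be channels on $\mathbb C^D$, each implemented by a $\Gamma$-circuit with at most $k$ queries. For independent Haar random $\mathbf U,\mathbf U'\in\mathrm U(d)^m$ and any $D$ and $m$,*
$$\Big|\mathbb E\,F_\gamma(\mathcal C_{\mathbf U},\mathcal D_{\mathbf U})-\mathbb E\,F_\gamma(\mathcal C_{\mathbf U},\mathcal D_{\mathbf U'})\Big|\le\frac{7k^{5/2}\ln d}{\sqrt d}.$$

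We will let the oracle of $\mathcal D$ diffuse away from that of $\mathcal C$. The rate of change of $F_\gamma$ is a sum over pairs of queries, and the next two lemmas bound the pairs that can occur.

### 4.1 Two estimates

**Lemma 5.** *Let $A:\mathbb C^d\otimes E\to\mathbb C^D$ and $B:\mathbb C^D\to\mathbb C^d\otimes E$ be contractions, and likewise $A',B'$ with $E'$ in place of $E$. Then*
$$\big|\mathbb E_P\,\mathrm{tr}\big[A(P\otimes1)B\,A'(P^{\mathsf T}\otimes1)B'\big]\big|\le D/d.$$

*Proof.* Put $A_x=A(|x\rangle\otimes1)$ and $B_y=(\langle y|\otimes1)B$, and similarly for the primed maps. By Eq. (2) the average equals
$$\frac1d\sum_{x,y}\mathrm{tr}\big[(B'_yA_x)(B_yA'_x)\big].$$
By Cauchy–Schwarz its modulus is at most $\|B'A\|_2\|BA'\|_2/d$. Both $B'A$ and $BA'$ are contractions of rank at most $D$, so each Hilbert–Schmidt norm is at most $\sqrt D$. ∎

The second estimate is an average-case bound on inverting the oracle itself. For forward queries alone, sharper bounds of this kind are known [9]. We need to allow conjugate or transposed queries too.

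**Lemma 6.** *Suppose $\dagger\notin\Gamma$. Consider a $\Gamma$-circuit with a fixed initial state and at most $k$ queries to Haar random oracles. Suppose that its last operation is an uncontrolled query $U_1$ on $q$, and let $R$ be another $d$-dimensional register. Assume that either*

*(a) nothing acts on $R$ from the first query onwards, or*

*(b) $\Gamma\subseteq\{1,\mathsf T\}$.*

*Then the average probability $p$ of finding $qR$ in the state $|\Omega\rangle$ at the end is at most $2k/d$.*

*Proof.* Fix the other oracles and write $U=U_1$. Regard the final state $\Psi(U)$ as a unit vector in $L^2(\mathrm U(d))$ tensored with the workspace. On this space consider the symmetric operator
$$Q=-i\,\mathbb E_P\,P_R^{\mathsf T}\,\partial_P .$$

We first bound $Q$ on polynomials. A homogeneous polynomial of bidegree $(u,v)$ is a contraction of a coefficient tensor with $U^{\otimes u}\otimes(U^*)^{\otimes v}$. By Eq. (3), $-i\partial_P$ acts on that tensor as the sum of $P^{\mathsf T}$ on each of the first $u$ row indices and $-P$ on each of the other $v$. By Eq. (2), $Q$ therefore acts as
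$$\frac1d\sum_{s=1}^u\mathrm{SWAP}_{R,s}-\sum_{s=u+1}^{u+v}\Omega_{R,s}.$$
Every eigenvalue of $Q$ on polynomials of degree at most $k$ is an eigenvalue of one of these Hermitian operators with $u+v\le k$. Thus $Q\le k/d$ on such polynomials. On those not involving $U^*$ we also have $Q\ge-k/d$.

In case (a), expand $\langle\Psi,Q\Psi\rangle$ over the queries to $U$. The operations following an insertion commute with $P_R^{\mathsf T}$ and cancel between bra and ket. A query of type $1$ then contributes the expectation of $\Pi\otimes\Omega_{qR}$, which is nonnegative and equals $p$ for the last query. A query of type $*$ or $\mathsf T$ contributes the expectation of $\mp\Pi\otimes\mathrm{SWAP}_{qR}/d$. No query has type $\dagger$, so
$$p-k/d\le\langle\Psi,Q\Psi\rangle\le k/d.$$

In case (b), let $\Psi'$ be the state before the last query. The product rule gives $\langle\Psi,Q\Psi\rangle=p+\langle\Psi',Q\Psi'\rangle$. Neither state involves $U^*$, so both expectations lie in $[-k/d,k/d]$. ∎

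### 4.2 Decoupling

*Proof of Theorem 2.* We may assume $k\ge1$. If $\Gamma=\{1,*\}$ and $\gamma=\mathsf T$, replace $\mathcal D$ by its complex conjugate circuit. This is again a $\Gamma$-circuit, and $L^{\mathsf T}=(L^*)^\dagger$, so in that case we may take $\gamma=\dagger$.

**Interpolation.** Write $f(\mathbf U,\mathbf U')=F_\gamma(\mathcal C_{\mathbf U},\mathcal D_{\mathbf U'})=\mathrm{tr}[\rho(\mathbf U)\rho'(\mathbf U')]$ and
$$H(s)=\mathbb E_{\mathbf U}\,\mathrm{tr}\big[\rho(\mathbf U)\,(e^{-s\Delta}\rho')(\mathbf U)\big].$$
We must bound $|H(0)-H(\infty)|$. The spectral gap and $\|\rho\|_2,\|\rho'\|_2\le1$ give $|H(s)-H(\infty)|\le e^{-s}$. Integration by parts gives
$$H'(s)=-\mathbb E_{\mathbf W}\,\mathbb E_{\mathbf U}\sum_i\mathbb E_P\,(\partial_{i,P}\partial'_{i,P}f)(\mathbf U,\mathbf W\mathbf U),\tag{5}$$
where $\partial'$ acts on the second argument. Fix $\mathbf W$, and note that $\mathcal D_{\mathbf W\mathbf U}$ is a $\Gamma$-circuit with at most $k$ queries to $\mathbf U$.

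Let $K_a^{[j]}$ be the Kraus operator of $\mathcal C$ with an insertion at query $j$, and define $L_b^{[l]}$ likewise. Put $M_b=L_b^\gamma$ and $M_b^{[l]}=(L_b^{[l]})^\gamma$. The sum over $i$ in Eq. (5) equals $\sum2\,\mathrm{Re}(\xi_{jl}+\eta_{jl})$, taken over the at most $k^2$ pairs $(j,l)$ that query the same oracle, where
$$\xi_{jl}=\mathbb E_P\sum_{a,b}\langle K_a^{[j]},M_b\rangle\langle M_b^{[l]},K_a\rangle,\qquad\eta_{jl}=\mathbb E_P\sum_{a,b}\langle K_a^{[j]},M_b^{[l]}\rangle\langle M_b,K_a\rangle.$$

**The terms $\xi_{jl}$.** Consider the unit vectors $\Psi=\sum_aK_a\otimes|a\rangle$ and $\Phi=\sum_bM_b\otimes|b\rangle$, and their versions $\Psi^{[j]},\Phi^{[l]}$ with insertions. Then $\xi_{jl}$ is the inner product of $\mathbb E_P\,\Psi^{[j]}\otimes\Phi^{[l]}$ with the vector obtained from $\Psi\otimes\Phi$ by exchanging the two matrix factors.

Each of $\Psi^{[j]},\Phi^{[l]}$ is obtained from a unit vector by applying $P$ or $P^{\mathsf T}$ to one register, followed by a contraction. By Eq. (2), averaging applies either $\mathrm{SWAP}/d$ or $\Omega$ across a product state. A product state passes $\Omega$ with probability at most $1/d$. Hence
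$$|\xi_{jl}|\le d^{-1/2}.\tag{6}$$

**The terms $\eta_{jl}$.** The matrix $(\langle M_b,K_a\rangle)_{b,a}$ is a product of two operators of Hilbert–Schmidt norm $1$, so its trace norm is at most $1$. Therefore
$$|\eta_{jl}|\le\|T\|_\infty,\qquad T_{ab}:=\mathbb E_P\langle K_a^{[j]},M_b^{[l]}\rangle.$$
We claim that
$$\mathbb E_{\mathbf U}\|T\|_\infty\le2\sqrt{k/d}.\tag{7}$$
Let $\tau_j,\tau_l\in\Gamma$ be the types of the two marked queries. The insertion in $M_b^{[l]}$ has the parity of $\gamma\tau_l$.

*Case 1: $\tau_j$ and $\gamma\tau_l$ have opposite parity.* For a unit vector $v$, the combination $\sum_av_aK_a^{[j]}$ is obtained by projecting the discarded registers onto a unit vector. It thus has the form $A(P\otimes1)B$ or $A(P^{\mathsf T}\otimes1)B$, with contractions $A,B$ independent of $P$. The same holds for combinations of the $M_b^{[l]}$, with the other choice of $P$ or $P^{\mathsf T}$. Lemma 5 gives $\|T\|_\infty\le1/d$.

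Otherwise $\tau_j$ and $\gamma\tau_l$ have the same parity. They are distinct because $\gamma\notin\Gamma$, so $\gamma\tau_j\tau_l=\dagger$. It follows that $\dagger\notin\Gamma$. After our initial reduction, two cases remain.

*Case 2: $\gamma=\dagger$ and $\tau_j=\tau_l=\tau$.* Run the purified circuits $\mathcal C_{\mathbf U}$ and then $\mathcal D_{\mathbf W\mathbf U}$ on half of a maximally entangled state, with both insertions, and call the result $\Xi_P$. The numbers $\mathrm{tr}(L_b^{[l]}K_a^{[j]})/D$ are components of $\Xi_P$ along orthonormal vectors. Hence $\|T\|_\infty\le\|T\|_2\le\|\mathbb E_P\Xi_P\|$.

By Eq. (2), the average replaces the segment between the insertions by its normalised partial trace over $q$. Both insertions lie on the same side of their queries, so this segment contains exactly one marked query, at one of its ends. The adjacent projector $\Pi$ makes that query uncontrolled. Operators on $q$ can be moved cyclically inside $\mathrm{tr}_q$, which gives
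$$\|\mathbb E_P\Xi_P\|\le\big\|d^{-1}\,\mathrm{tr}_q(U_i^\tau C)\,\Pi\psi\big\|.$$
Here $\psi$ is the state at the first insertion, and the unitary $\Gamma$-circuit $C$ is the rest of the segment, including any factor of $W_i^\tau$.

Now consider the following experiment:

1. Prepare a pair $|\Omega\rangle$ and call one half $R$.
2. Prepare $\psi$, and copy its control qubit to an ancilla in the computational basis.
3. Swap $q$ with the other half of the pair.
4. Apply $C$ and then $U_i^\tau$, and test whether $qR$ is in the state $|\Omega\rangle$.

The square of the right-hand side above is the probability that the copied bit is $1$ and the test succeeds. The experiment makes at most $2k$ queries and never touches $R$ after step 1. Renaming $U_i^\tau$ as $U_1$ preserves the Haar measure and keeps all types in $\Gamma$. Lemma 6(a) bounds the average success probability by $4k/d$, which proves Eq. (7).

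*Case 3: $\gamma=*$ and $\{\tau_j,\tau_l\}=\Gamma=\{1,\mathsf T\}$.* This time let $\Xi_P$ be obtained by running the two circuits side by side, on the two halves of a maximally entangled state. The numbers $\mathrm{tr}\big((K_a^{[j]})^{\mathsf T}L_b^{[l]}\big)/D$ are components of $\Xi_P$, so again $\|T\|_\infty\le\|\mathbb E_P\Xi_P\|$.

One circuit has $P$ inserted just after a query of type $1$, on its query register $q$. The other has $P^{\mathsf T}$ inserted on its own query register, which we call $R$. The average produces $\Omega_{qR}$. Stop both circuits at their insertions and perform the marked query of type $1$ last. As before, the projector $\Pi$ lets us make this query uncontrolled. If it carries a factor $W_i$, move that factor to $R$ using $\langle\Omega|(W_i\otimes1)=\langle\Omega|(1\otimes W_i^{\mathsf T})$. Lemma 6(b) now gives $\mathbb E_{\mathbf U}\|\mathbb E_P\Xi_P\|^2\le4k/d$, which proves Eq. (7).

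**Summation.** Eqs. (5)–(7) give $|H'(s)|\le6k^{5/2}/\sqrt d$. Integrating up to $s=\ln d$ and adding the remaining error $1/d$ proves the theorem. ∎

### 4.3 Ruling out simulations

*Proof of Theorem 1(ii).* Suppose that $\mathcal E$ simulates $\mathcal F$ with a key $\kappa$ of $\ell=\mathrm{poly}(N)$ bits, and let $\gamma\in\Gamma_{\mathcal F}\setminus\Gamma_{\mathcal E}$. Put $D=2^N$.

Controlled queries of types in $\Gamma_{\mathcal E}$ provide a $\Gamma_{\mathcal E}$-kit. By Lemma 4(ii) we may therefore assume that the simulator $\mathcal C_{\kappa,\mathbf U}$ is a $\Gamma_{\mathcal E}$-circuit with Haar random oracles of dimension $d=N^{\omega(1)}$. This changes the advantage of any polynomial-query observer only negligibly.

Let $\mathcal D_{\kappa,\mathbf U}$ be the same circuit conjugated by the operator $S_\gamma$ of $\mathcal F$. For a true sample of $\mathcal F$, Eq. (1) gives $F_\gamma=1$. Since $F_\gamma$ is measured by a two-query experiment,
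$$\mathbb E_{\kappa,\mathbf U}\,F_\gamma(\mathcal C_{\kappa,\mathbf U},\mathcal D_{\kappa,\mathbf U})\ge1-N^{-\omega(1)}.$$
Apply Theorem 2 for each key. With $\bar\rho_\kappa,\bar\rho'_\kappa$ the averages of $\rho,\rho'$ over $\mathbf U$, we obtain
$$\mathbb E_\kappa\,\mathrm{tr}(\bar\rho_\kappa\bar\rho'_\kappa)\ge1-\nu,\qquad\nu=N^{-\omega(1)}.$$
If $v_\kappa$ is a top eigenvector of $\bar\rho_\kappa$, it follows that $\mathbb E_{\kappa,\mathbf U}\langle v_\kappa|\rho|v_\kappa\rangle\ge1-\nu$. In other words, the Choi state of the simulator is essentially determined by its key.

This is detectable. Prepare $t=\ell+1$ copies of the Choi state and project onto the span of the $2^\ell$ vectors $v_\kappa^{\otimes t}$. The simulator passes with probability at least $1-t\nu$. By Cauchy–Schwarz, a true sample passes with probability at most
$$\big(2^\ell\,\mathbb E|\langle V,V'\rangle|^{2t}\big)^{1/2},\tag{8}$$
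where $V,V'$ are independent samples of $\mathcal F$.

Each ensemble is invariant under $V\mapsto V^\dagger$. By Eq. (4), or by Haar invariance in the group cases, $\langle V,V'\rangle$ is therefore distributed as $\mathrm{tr}V/D$. Its modulus has mean $O(D^{-1/3})$ by Lemma 1, and is a $2D^{-1/2}$-Lipschitz function of $g\in G$ in the Hilbert–Schmidt norm. On $G$, an $L$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-cDs^2/L^2}$ [24, Theorem 5.17]. Consequently
$$\mathbb E|\langle V,V'\rangle|^{2t}\le4^{-t}+e^{-c'D^2},$$
and (8) is at most $1/2+o(1)$. The observer has constant advantage, a contradiction. ∎

## 5. The finite-depth case

Consider keyed families of unitaries implemented by efficient circuits with all-to-all connectivity, whose ancillas start and end in $|0\rangle$. We call such a family *pseudorandom in class $\mathcal E$* if its members lie in the support of $\mathcal E$ and polynomial-time observers making forward queries cannot distinguish it from $\mathcal E$. We call a PRU *$\Gamma$-secure* if it remains indistinguishable from the Haar measure under queries of all types in $\Gamma$.

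We use two earlier results.

- Assuming the subexponential hardness of learning with errors (LWE), there are $\Lambda$-secure PRUs of depth $O(\log n)$ [17, Theorem 2].
- Multiplying a $\Gamma$-secure PRU by a uniformly random $2^n$-th root of unity makes it secure against the corresponding controlled queries [28, Corollary 1.5].

**Theorem 3.**

*(i) A pseudorandom family in class $\mathcal E$ exists if and only if a $\Gamma_{\mathcal E}$-secure PRU exists.*

*(ii) Assuming the subexponential hardness of LWE, each of the ten classes has a pseudorandom family of depth $O(\log n)$.*

*(iii) In the seven classes other than A, AI and AII, depth $\Omega(\log n)$ is necessary.*

*Proof.* (i) A pseudorandom family in class $\mathcal E$ satisfies Eq. (1). Lemma 4(i) therefore turns it into a family $U$ for which queries of all types in $\Gamma_{\mathcal E}$ are answered exactly by forward queries. Replacing the pseudorandom samples by true ones, one at a time, proves $\Gamma_{\mathcal E}$-security.

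Conversely, add a random phase to a $\Gamma_{\mathcal E}$-secure PRU and apply Lemma 4(ii). The kit is implemented gate by gate. Calls to it can be answered by controlled queries, so the same hybrid argument proves pseudorandomness.

(ii) Transposing, conjugating or inverting a circuit preserves its depth. To implement $\widehat U$, fan out the control qubit, apply each gate or its conjugate according to a local copy of the control, and undo the fan-out. This multiplies the depth by a constant and adds $O(\log n)$. The other gates have depth $O(\log n)$ by Lemma 3.

(iii) We reduce to the light-cone test of Refs. [17, 29, 30]. Let the family have depth $\delta$. Take $g$ to be one member in the group cases, and a product of two independent members otherwise. By Lemma 2 and Eq. (1), $g$ is indistinguishable from a Haar random element of $G$, and we have access to $g^\dagger$ or $g^*$. Either lets us prepare the Choi state of $gZ_1g^\dagger$. Measuring it in the Bell basis returns a Pauli operator of weight at most $4^\delta$.

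Under conjugation by $G$, the traceless matrices split into at most two irreducible representations, each spanned by Pauli operators and of dimension at least $d^2/4$. By Schur orthogonality, each outcome has probability at most $4/d^2$ for Haar random $g$. Only $2^{o(n)}$ Pauli operators have weight at most $\sqrt n$, so $4^\delta>\sqrt n$. ∎

The construction in (ii) also applies to the unconditional strong designs of Ref. [17, Theorem 1], with controls removed by Ref. [28, Theorem 1.1]. For fixed $t$ and $\varepsilon$, this gives in each class an ensemble of depth $O(\log n)$ against which any $t$-query observer has advantage at most $\varepsilon$. This is an additive guarantee, as opposed to the relative error used in Ref. [1].

## 6. Discussion

The ensembles that looked alike in the learning problem of Ref. [1] are inequivalent as black boxes, and $\Gamma_{\mathcal E}$ accounts for all the differences between them. Whether an antiunitary symmetry squares to $+1$ or $-1$ governs Kramers degeneracy and level repulsion, but has no effect on what an ensemble can simulate. Theorem 3 also gives a physical reading of the security notions for PRUs. For example, strong PRUs in the sense of Ref. [17] exist exactly when pseudorandom scattering matrices of class DIII do.

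Our negative results concern stateless constructions that use only the stated types of query. They do not exclude building a strong PRU from an ordinary one by running its circuit backwards. It is also essential in Theorem 2 that the channels preserve the size of the system. An encoder allowed to expand its output could flip a qubit according to a random bit $b$ and append copies of $U|b\rangle$. A decoder could then recover $b$ by forward queries and swap tests.

We have not optimised the exponent in Theorem 2, which is effective up to about $d^{1/5}$ queries. Determining the true threshold for each pair $(\Gamma,\gamma)$ remains open, as does the classification for chiral classes with blocks of unequal size.

## Appendix A. Rigidity of the angles

*Proof of Lemma 1.* Consider first the Jacobi law. Write its density as $e^{-\phi}$ on the convex chamber $0<\theta_1<\dots<\theta_r<\pi$. Up to a constant,
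$$\phi=-\beta\sum_{i<j}\Big(\ln\sin\frac{\theta_j-\theta_i}2+\ln\sin\frac{\theta_j+\theta_i}2\Big)-\sum_i\Big(a\ln\sin\frac{\theta_i}2+b\ln\cos\frac{\theta_i}2\Big).$$
The second derivative of $-\ln\sin(x/2)$ is at least $1/4$, and the one-body terms are convex. Thus
$$v^{\mathsf T}(\nabla^2\phi)v\ge\frac\beta4\sum_{i<j}\big[(v_j-v_i)^2+(v_j+v_i)^2\big]=\frac{\beta(r-1)}2\|v\|_2^2 .$$

The $2r$ points $\pm\theta_i^0$ are equally spaced on the circle. So the cotangents of the half-differences between $\theta_j^0$ and the other $2r-1$ points sum to zero, and
$$\partial_j\phi(\theta^0)=\frac\beta2\cot\theta_j^0-\frac a2\cot\frac{\theta_j^0}2+\frac b2\tan\frac{\theta_j^0}2=O\Big(\frac1{\sin\theta_j^0}\Big).$$
It follows that $\|\nabla\phi(\theta^0)\|_2=O(r)$.

Put $x=\theta-\theta^0$. The vector field $xe^{-\phi}$ has nonnegative outward flux through the boundary of the chamber. The divergence theorem therefore gives $\mathbb E[x\cdot\nabla\phi(\theta)]\le r$. By the Hessian bound,
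$$\frac{\beta(r-1)}2\,\mathbb E\|x\|_2^2\le\mathbb E\big[x\cdot(\nabla\phi(\theta)-\nabla\phi(\theta^0))\big]\le r+O(r)\,\mathbb E\|x\|_2 ,$$
and hence $\mathbb E\|x\|_2^2=O(1)$.

Suppose $x_j=s>0$. Since the angles are ordered, $x_i\ge s/2$ for $j\le i\le j+\lfloor rs/2\pi\rfloor$. These indices exist because $\theta_j<\pi$. Negative $x_j$ is treated in the same way, so $\|x\|_2^2\ge r\|x\|_\infty^3/8\pi$. Jensen's inequality gives $\mathbb E\|x\|_\infty=O(r^{-1/3})$.

For the circular law, the configuration is a uniform rotation of one with $0=\theta_1<\theta_2<\dots<\theta_r<2\pi$ and the same density. On this chamber $\theta^0$ is a critical point of $\phi$, and
$$v^{\mathsf T}(\nabla^2\phi)v\ge\frac\beta4\sum_{i<j}(v_j-v_i)^2=\frac{\beta r}4\|v-\bar v\|_2^2,$$
where $v_1=0$ and $\bar v$ is the mean of the entries. The same argument, with indices read cyclically, gives $\mathbb E\|x-\bar x\|_\infty=O(r^{-1/3})$. The angles are thus within this expected distance of a rotated regular $r$-gon. After a cyclic relabelling, that polygon lies within $2\pi/r$ of $\theta^0$. ∎
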